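# The Exact Complexity of Stochastic Mean-Payoff Games with Multiple Probability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect-information stochastic games model a controller that faces both an adversary and chance. We study such games on finite graphs when the controller has several objectives and must satisfy each one with its own prescribed probability. Chatterjee and Doyen showed that a single threshold on a conjunction of mean-payoff objectives gives a problem in coNP, and left the case of separate thresholds open. We determine its degree of unsolvability, for randomized strategies and exact rational thresholds.

For mean-payoff objectives defined by $\liminf$, the problem is $\Game\Pi^0_3$-complete: it is equivalent to solving infinite games on the integers with $\Pi^0_3$ winning conditions. For parity objectives it is equivalent to solving such games with Boolean combinations of $\Pi^0_2$ conditions. For mean-payoff objectives defined by $\limsup$, and for reachability objectives, it is $\Sigma^1_1$-complete. Under finite-memory strategies all four versions are $\Sigma^0_1$-complete. As a consequence, some thresholds are achievable, but not by any hyperarithmetical strategy.

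The classification rests on two general results. The first reduces the problem, for arbitrary Borel objectives, to a determined game with countably many moves. The second simulates games on counter machines, including their infinite runs, with 21 thresholds.

## 1 Introduction

A controller for a stochastic reactive system usually has several requirements, and they are rarely equally critical. A designer may ask that average power consumption stay within its budget with probability $0.99$, and that average latency stay low with probability $0.8$. One controller must give both guarantees in every environment. We study the problem of deciding whether such a controller exists.

*Stochastic games and mean-payoff objectives.* The system is a finite graph on which two players, Max and Min, move a token. The owner of the current state picks an action, and the action determines a distribution over the next state. A mean-payoff objective requires the long-run average of a reward to be nonnegative. The average is taken either as a $\liminf$ (mean-payoff-inf) or as a $\limsup$ (mean-payoff-sup).

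*Computational questions.* Given objectives $\Omega_1,\dots,\Omega_k$ and rationals $p_1,\dots,p_k$, the *multi-threshold problem* asks whether Max has a randomized strategy under which, against every strategy of Min, each $\Omega_i$ has probability at least $p_i$. These games are not determined [9]: Max may be able to answer each strategy of Min without having one strategy that answers them all. The definition gives only a $\Sigma^1_2$ upper bound, and it suggests no witness for a negative answer.

*Previous results.*

1. *MDPs.* Without an adversary the problem is decidable, for $\omega$-regular objectives [11] and for both kinds of mean-payoff objectives [7, 18].
2. *A single threshold.* Chatterjee and Doyen [6] put one threshold on a conjunction of mean-payoff objectives. Their problem is coNP-complete under finite memory. Under arbitrary strategies it is coNP-complete for mean-payoff-inf and in NP $\cap$ coNP for mean-payoff-sup. They pose the multi-threshold problem as open, even for reachability.
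3. *Several thresholds in games.* For reachability objectives the problem is PSPACE-hard, and it is undecidable if Max may not randomize [9]. It is decidable for two objectives in stopping games [5]. The set of achievable reachability thresholds can be approximated [1].

*Our contributions.* We classify the problem up to many-one equivalence. The classes are defined in Section 2.

| Objectives | Finite-memory strategies | Arbitrary strategies |
|---|---|---|
| reachability | $\Sigma^0_1$-complete | $\Sigma^1_1$-complete |
| mean-payoff-sup | $\Sigma^0_1$-complete | $\Sigma^1_1$-complete |
| parity | $\Sigma^0_1$-complete | equivalent to $\mathsf{Par}$ |
| mean-payoff-inf | $\Sigma^0_1$-complete | $\Game\Pi^0_3$-complete |

1. *Upper bounds.* For arbitrary Borel objectives, the thresholds are achievable exactly when Max wins a certain non-stochastic Borel game with countably many moves (Theorem 1). Thus every negative answer has a witness, namely a winning strategy of Min in that game.
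2. *Lower bounds.* Almost-sure winning in games on counter machines, for any Borel condition on runs, can be expressed with 21 thresholds. Twenty of them concern reaching an absorbing state (Theorem 2). Every completeness result in the table holds for a fixed game, with the thresholds as the only input.
3. *Complexity of strategies.* Even for reachability, achievable thresholds need not be achievable by a hyperarithmetical strategy. For mean-payoff-inf this remains true relative to an oracle for the whole parity version of the problem (Theorem 7).

*Key technical insights.*

- A strategy can be certified by a table of real numbers. If Max reveals the table digit by digit, he can adapt the later digits to the moves of Min. We show that this does not help him. The corrections needed at each history lie in a finite-dimensional space, and a vanishing reserve of probability absorbs them (Lemma 3).
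- Mean-payoff objectives observe only infinite plays, so a simulation must survive forever with positive probability. Max must also be prevented from randomizing so as to separate the surviving probability from the probability that encodes the counters. We tie the two together on an extreme ray of a quadratic cone (Lemma 5).

*Related works.* Vectors of promised payoffs, and games in which a payoff must be met exactly, appear in [8, 9]. Our tables use the sequence form of strategies [22], and Lemma 1 is an instance of Martin's argument for Blackwell games [15]. Encoding counters by geometrically small probabilities is standard [4, 9, 20]. Chodil and Kučera [10] use points in convex position to prevent averaging in their undecidability proof for PCTL, and Section 4 uses the same principle.

High undecidability is known for synthesis from PCTL, where probability constraints can be nested [4]. Our constraints apply only at the initial state. Velner [21] proved undecidability for non-stochastic games with Boolean combinations of mean-payoff objectives, whereas each objective in our lower bounds is one-dimensional. Qualitative multi-objective problems are studied in [2, 13].

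## 2 Definitions

**Stochastic games.** We use the model of [6]. A game $\mathcal G$ has a finite set $S=S_{\mathsf{Max}}\uplus S_{\mathsf{Min}}$ of states, an initial state $s_0$, a finite set $A$ of actions, and a rational transition function $\delta:S\times A\to\Delta(S)$. A state $t$ is a *successor* of $s$ if $\delta(s,a)(t)>0$ for some $a$. A *sink* is a state whose only successor is itself. When describing games we allow fewer actions at some states; the missing actions are duplicates.

**Plays and strategies.** A *history* is a finite path from $s_0$, and a *play* is an infinite one. Let $H_n$ be the set of histories with $n$ transitions, and let $\rho_n\in H_n$ be the corresponding prefix of a play $\rho$. In an expression such as $\sum_t f(ht)$, the state $t$ ranges over the successors of the last state of $h$.

A *strategy* maps each history ending in a state of its player to a distribution over $A$. It has *finite memory* if this distribution depends only on the state reached by a deterministic finite automaton reading the history. Strategies $\sigma$ of Max and $\pi$ of Min induce a measure $\mathbb P^{\sigma,\pi}$ on plays.

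**Objectives.** An *objective* is a Borel set of plays. A reachability objective asks to visit a given set of states. A parity objective assigns priorities to states and asks that the largest priority seen infinitely often be even. For a reward function $\mathsf{rwd}:S\to\mathbb Q$, the objective $\mathsf{MeanInf}$ consists of the plays $s_0s_1\cdots$ with
$$\liminf_{n\to\infty}\frac1n\sum_{l<n}\mathsf{rwd}(s_l)\ge0 .$$
The objective $\mathsf{MeanSup}$ uses $\limsup$ instead. Different objectives may have different reward functions.

Reaching a given sink is an objective of all four kinds. For mean payoff, give the sink reward $0$ and all other states reward $-1$. For parity, use priorities $2$ and $1$.

**The multi-threshold problem.** A strategy $\sigma$ *achieves* $p\in\mathbb Q^k$ for $\Omega_1,\dots,\Omega_k$ if
$$\mathbb P^{\sigma,\pi}(\Omega_i)\ge p_i\qquad\text{for all $i$ and all strategies $\pi$ of Min.}$$
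The problem is to decide whether some strategy achieves $p$. In the finite-memory version only Max is restricted.

**Integer games and complexity classes.** We use the effective arithmetical and analytical hierarchies [17] and computable many-one reductions. In an *integer game*, Max and Min alternately choose natural numbers, and Max wins if the resulting sequence lies in a given set. Games with Borel winning sets are determined, whatever the set of moves [14].

A set $X\subseteq\mathbb N$ is in $\Game\Pi^0_3$ if there is a $\Pi^0_3$ set $W\subseteq\mathbb N\times\mathbb N^{\mathbb N}$ such that $x\in X$ exactly when Max wins the game with winning set $W_x$. Let $\mathsf{Par}$ be the problem of deciding whether Max wins an integer game whose winning set is given as a finite Boolean combination of $\Pi^0_2$ sets. The latter games characterize the arithmetic $\mu$-calculus [3].

**Remark 1 (Normal forms).** In both kinds of games we may assume that moves are bits. A player announces a number in unary while the opponent's bits are ignored, and loses if he never finishes. The winning set remains of the same kind.

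Every $\Pi^0_2$ set is, uniformly, the set of sequences with infinitely many prefixes in some decidable set. Hence a $\Pi^0_3$ condition has the form "for every $j$, only finitely many prefixes lie in $B_j$", where the sets $B_j$ are uniformly decidable.

## 3 Reduction to a Determined Game

Fix a game $\mathcal G$, Borel objectives $\Omega_1,\dots,\Omega_k$, and thresholds $p$.

*Key ideas of the proof.* We first describe achieving strategies by tables that satisfy linear constraints and a condition along each play. We then define a game $\Gamma$ in which Max reveals a table gradually while Min looks for a play violating the condition. A winning strategy in $\Gamma$ may produce different tables against different plays. The main step merges these tables into one, with no loss in any threshold.

*Tables.* A *table* $T$ assigns to each history $h$ a nonnegative vector
$$T(h)=\big(r(h),y_1(h),\dots,y_k(h),c(h)\big)$$
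subject to the following conditions, for all $i$ and all histories $h$ with last state $s$.

- (T1) $r(s_0)=1$, $\;y_i(s_0)\ge p_i$, and $c(s_0)\le2$.
- (T2) $y_i(h)\le r(h)$.
- (T3) If $s\in S_{\mathsf{Max}}$, there are $q_a\ge0$ with $\sum_aq_a=r(h)$ and $r(ht)=\sum_aq_a\delta(s,a)(t)$ for all $t$. Moreover $y_i(h)\le\sum_ty_i(ht)$ and $c(h)\ge\sum_tc(ht)$.
- (T4) If $s\in S_{\mathsf{Min}}$, then $r(ht)=r(h)$ for all $t$. Moreover, for every action $a$, we have $y_i(h)\le\sum_t\delta(s,a)(t)\,y_i(ht)$ and $c(h)\ge\sum_t\delta(s,a)(t)\,c(ht)$.

Here $r$ describes a strategy, $y_i/r$ is the probability promised for $\Omega_i$, and $c/r$ is the capital of a gambler who bets on a null set.

Conditions (T2)–(T4) at $h$ define a rational polyhedral cone in the vectors $T(h)$ and $T(ht)$. On $H_n$ we have $r\le1$ and $c\le2\delta_{\min}^{-n}$, where $\delta_{\min}$ is the least positive transition probability. So a countable convex combination of tables is a table.

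A table defines a strategy $\sigma$ that plays $a$ with probability $q_a/r(h)$ whenever $r(h)>0$. For a strategy $\pi$ of Min, let $\pi[h]\le1$ be the product of the probabilities, under $\pi$, of the transitions of $h$ that leave states of Min. Then $\mathbb P^{\sigma,\pi}(h)=\pi[h]\,r(h)$, and
$$\sum_t\pi[ht]\,r(ht)=\pi[h]\,r(h),\qquad \sum_t\pi[ht]\,y_i(ht)\ge\pi[h]\,y_i(h),\qquad \sum_t\pi[ht]\,c(ht)\le\pi[h]\,c(h).\tag{1}$$

Put $\eta_n=2^{-n}/|H_n|$, a decreasing sequence. A table *covers* a play $\rho$ if, for every $i$ with $\rho\notin\Omega_i$ and every $\varepsilon>0$,
$$y_i(\rho_n)<\varepsilon\,c(\rho_n)+\eta_n\qquad\text{for infinitely many }n.\tag{2}$$

To construct $c$ we need a property of null sets. Given $\sigma$, call a distribution on successors *available* at $h$ if it is the one induced by $\sigma(h)$ when $h$ ends in a state of Max, or some $\delta(s,a)$ when $h$ ends in a state $s$ of Min.

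**Lemma 1** (after Martin [15]). *Let $N$ be a Borel set with $\mathbb P^{\sigma,\pi}(N)=0$ for all $\pi$, and let $0<\varepsilon<1$. There is a function $\kappa$ from histories to $[0,1]$ such that $\kappa(s_0)=\varepsilon$, the expectation of $\kappa(ht)$ is at most $\kappa(h)$ under every distribution available at $h$, and $\kappa$ is eventually $1$ along every play in $N$.*

*Proof.* Consider a game between Bettor and Chooser, starting at $s_0$ with stake $\varepsilon$. At a history $h$ with stake $u<1$, Bettor picks numbers $u_t\in[0,1]$ whose expectation is at most $u$ under every available distribution. Chooser picks $t$ with $u_t<1$, and the game continues at $ht$ with stake $u_t$. Chooser wins if the play lies in $N$.

A winning strategy of Bettor gives $\kappa$: take the stake, and keep the value $1$ once it is reached. By Borel determinacy it remains to rule out a winning strategy for Chooser.

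Suppose there is one. We attach positions consistent with it to certain *live* histories, starting with $s_0$. Let $h\in H_n$ be live with stake $u$. Let $\bar u_t$ be the supremum of $u_t$ over the moves of Bettor that Chooser answers by $t$, or $0$ if there are none.

Some available distribution gives $\bar u$ expectation at least $u$. Otherwise the move $u_t=\min(1,\bar u_t+\beta)$ would be legal for small $\beta>0$, and Chooser's answer would contradict the definition of $\bar u$. At states of Min, let $\pi$ select such a distribution.

Declare $ht$ live if $t$ is the answer to some move, and use such a move with $u_t\ge\bar u_t-\varepsilon2^{-n-2}$. Give stake $0$ to histories that are not live. Under $\sigma$ and $\pi$, the expected stake is always at least $\varepsilon/2$. So the play stays live forever with probability at least $\varepsilon/2$. Every such play lies in $N$, a contradiction. ∎

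**Lemma 2.** *If $p$ is achievable, then some table covers every play.*

*Proof.* Let $\sigma$ achieve $p$. Let $r(h)$ be the product of the probabilities, under $\sigma$, of the transitions of $h$ that leave states of Max. Let $x_i(h)$ be the infimum over $\pi$ of the probability of $\Omega_i$ when $h$ is continued by $\sigma$ and $\pi$, and put $y_i=r\,x_i$. Since Min can optimize separately after each history $ht$, the conditions on $r$ and $y_i$ hold.

Let $N$ be the set of plays $\rho$ such that, for some $i$, we have $\rho\notin\Omega_i$ and $x_i(\rho_n)\not\to0$. For every $\pi$, almost surely
$$x_i(\rho_n)\le\mathbb P^{\sigma,\pi}(\Omega_i\mid\rho_n)\longrightarrow\mathbf 1_{\Omega_i}(\rho)$$
by Lévy's zero-one law. So Lemma 1 applies to $N$. Let $\kappa_l$ be the function it gives for $\varepsilon=2^{-l}$, and put $c=r+\sum_{l\ge1}r\kappa_l$. Then $c(s_0)=2$ and the inequalities for $c$ hold. In particular $c$ is finite.

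Let $\rho\notin\Omega_i$. Either $x_i(\rho_n)\to0$, or $\rho\in N$ and $\sum_l\kappa_l(\rho_n)\to\infty$. In both cases, for each $\varepsilon>0$ we have $y_i(\rho_n)\le\varepsilon c(\rho_n)$ for all large $n$. ∎

*The game $\Gamma$.* In round $n=0,1,\dots$, Max chooses a function $z_n:H_0\cup\dots\cup H_n\to\mathbb Q^{k+2}$, and then Min chooses any history $g_n$. We write $|\cdot|$ for the maximum norm.

- The moves of Max are *valid* if $|z_{n+1}-z_n|\le2^{-n-1}$ on the domain of $z_n$ for all $n$, and $\lim z_n$ is a table. This table is the *outcome*.
- The moves of Min *settle* on a play $\rho$ if, from some round on, each $g_n$ is a prefix of $g_{n+1}$, and these histories grow to $\rho$.

Max wins if his moves are valid and, in case the moves of Min settle on a play, the outcome covers that play.

**Lemma 3.** *If Max has a winning strategy in $\Gamma$, then $p$ is achievable.*

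*Proof.* Fix a winning strategy, and let $\mathcal T$ be the set of outcomes of the plays of $\Gamma$ consistent with it. A *position* is a finite consistent play that ends with a move of Max. The proof has three steps:

1. We choose a table $T^\circ$ that can absorb small errors.
2. We build a table $T^*$ from $T^\circ$ and countably many plays of $\Gamma$, which we call threads.
3. We show that the strategy of $T^*$ achieves $p$, by analyzing one thread and then summing.

*The reserve.* For each history $h$, let $K_h$ be the set of finite nonnegative combinations of the vectors $T(h)$ with $T\in\mathcal T$, and let $L_h$ be its linear span. There are countably many histories, and each $L_h$ has finite dimension. So we can choose $T_1,T_2,\dots\in\mathcal T$ such that the vectors $T_l(h)$ span $L_h$ for every $h$. Put
$$T^\circ=\sum_{l\ge1}2^{-l}T_l .$$

The vector $T^\circ(h)$ lies in the interior of $K_h$ relative to $L_h$. Otherwise some nonzero linear form on $L_h$ would be nonnegative on $K_h$ and nonpositive at $T^\circ(h)$. It would then vanish on every $T_l(h)$, which is impossible. Hence there are numbers $0<\gamma_n\le\eta_n$ such that
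$$2^{-n-1}T^\circ(h)+e\in K_h\qquad\text{whenever }h\in H_n,\ e\in L_h,\ |e|\le\gamma_n.\tag{3}$$

*Threads.* To each $h\in H_n$ we attach finitely many threads. At $h$, a thread consists of a weight $\alpha>0$, a position $P$, and the outcome $T$ of some consistent play extending $P$. Let $\Lambda$ be the total weight at $h$. We require:

$(\star)$ Any two outcomes of consistent plays extending $P$ differ by at most $\gamma_{n+1}/\Lambda$ on $H_n\cup H_{n+1}$.

Once the weights at $h$ are known, we obtain $(\star)$ by lengthening each $P$ along the play that produces its $T$.

At $s_0$, write $\frac12T^\circ(s_0)$ as a finite sum $\sum\alpha T(s_0)$ with $T\in\mathcal T$, and create one thread for each term.

Given the threads at $h\in H_n$, we define those at $ht$. Each thread $(\alpha,P,T)$ is inherited with the same weight. Its position is extended by the move $ht$ of Min and the reply of Max. Its new table $T'$ is the outcome obtained when Min goes on playing $ht$ forever. By $(\star)$, the error
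$$e=\sum\alpha\,\big(T(ht)-T'(ht)\big)$$
has norm at most $\gamma_{n+1}$, and it lies in $L_{ht}$. By (3), the vector $2^{-n-2}T^\circ(ht)+e$ is a finite positive combination of values at $ht$ of tables in $\mathcal T$. We create one new thread for each term, and say that it is *born* at $ht$. Finally we enforce $(\star)$ at $ht$.

*The merged table.* For $h\in H_n$, define
$$T^*(h)=2^{-n-1}T^\circ(h)+\sum_{(\alpha,P,T)\text{ at }h}\alpha\,T(h).$$
By the choice of the new threads, we also have
$$T^*(ht)=2^{-n-1}T^\circ(ht)+\sum_{(\alpha,P,T)\text{ at }h}\alpha\,T(ht).$$
So on $h$ and its successors, $T^*$ is one nonnegative combination of tables, and (T2)–(T4) hold. Condition (T1) holds because $T^*(s_0)=T^\circ(s_0)$. Thus $T^*=(r^*,y^*,c^*)$ is a table.

Let $\sigma$ be its strategy. Fix $\pi$ and $i$, and take all probabilities under $\mathbb P^{\sigma,\pi}$. Almost surely $r^*(\rho_n)>0$ for all $n$, and
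$$\sup_n\frac{c^*(\rho_n)}{r^*(\rho_n)}<\infty,\qquad\frac{\eta_n}{r^*(\rho_n)}\longrightarrow0.\tag{4}$$
Indeed, the first ratio is a nonnegative supermartingale by (1). The second has expectation at most $\eta_n|H_n|=2^{-n}$, which is summable.

*Contribution of one thread.* Fix a thread of weight $\alpha$ born at $g\in H_m$, and let $n\ge m$. If $\rho$ extends $g$, let $(r^n,y^n,c^n)$ be the table of the thread at $\rho_n$, and put
$$X_n=\alpha\,y_i^n(\rho_n)/r^*(\rho_n)\in[0,1].$$
Otherwise put $X_n=0$. We claim that $X_n\to0$ almost surely outside $\Omega_i$.

By (1) and $(\star)$, we have $\mathbb E[X_{n+1}\mid\rho_n]\ge X_n-D_n$, where $D_n\ge0$ depends only on $\rho_n$ and
$$\mathbb E[D_n]\le|H_{n+1}|\gamma_{n+1}\le2^{-n-1}.$$
So $X_n+\sum_{m\le l<n}D_l$ is an $L^1$-bounded submartingale, and $X_n$ converges almost surely.

Now let $\rho\notin\Omega_i$ extend $g$. The positions of the thread along $\rho$ form a consistent play of $\Gamma$ in which the moves of Min settle on $\rho$. Its outcome therefore covers $\rho$. By $(\star)$, this outcome differs at $\rho_n$ from $(r^n,y^n,c^n)$ by at most $\eta_n/\alpha$. Hence, for each $\varepsilon\in(0,1)$, condition (2) gives infinitely many $n$ with
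$$\alpha\,y_i^n(\rho_n)\le\varepsilon\alpha\,c^n(\rho_n)+(\alpha+2)\eta_n\le\varepsilon\,c^*(\rho_n)+(\alpha+2)\eta_n .$$
Dividing by $r^*(\rho_n)$ and using (4) gives $\liminf X_n=0$. The claim follows.

*Summing over threads.* Fix $m$, and call a thread *early* if it is born in $H_0\cup\dots\cup H_m$. There are finitely many early threads. For $n\ge m$, let $M_n$ be their contribution to the sum $\sum_{h\in H_n}\pi[h]\,r^*(h)=1$.

We have $M_m=1-2^{-m-1}$. By (1) and $(\star)$, we have $M_{n+1}\ge M_n-2^{-n-1}$. So $M_n\ge1-2^{1-m}$ for all $n\ge m$. By (T2), the other threads and the reserve contribute at most $2^{1-m}$ to the corresponding sum for $y_i^*$. Therefore
$$p_i\le\sum_{h\in H_n}\pi[h]\,y_i^*(h)\le2^{1-m}+\mathbb E\Big[\sum_{\text{early threads}}X_n\Big].$$
The sum inside the expectation is at most $1$, and it tends to $0$ almost surely outside $\Omega_i$. Letting $n\to\infty$ and then $m\to\infty$ gives $p_i\le\mathbb P^{\sigma,\pi}(\Omega_i)$. ∎

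**Theorem 1.** *In a finite stochastic game with finitely many Borel objectives, $p$ is achievable if and only if Max wins $\Gamma$. Uniformly in the instance, the winning set of $\Gamma$ is*

1. *a $\Pi^0_3$ set, if every objective is a conjunction of $\mathsf{MeanInf}$ and $\mathsf{MeanSup}$ objectives;*
2. *a Boolean combination of $\Pi^0_2$ sets, if every objective is a parity objective.*

*Proof.* If $p$ is achievable, Max wins $\Gamma$ by choosing $z_n$ within $2^{-n-2}$ of the table of Lemma 2. The converse is Lemma 3.

Validity is a $\Pi^0_1$ condition. Settling is the conjunction of a $\Sigma^0_2$ condition and a $\Pi^0_2$ condition. If the moves of Min settle on $\rho$, then only finitely many prefixes of the histories $g_n$ are not prefixes of $\rho$. So, for a $\Sigma^0_1$ property $\varphi$, the statement "infinitely many prefixes of $\rho$ satisfy $\varphi$" can be replaced by the $\Pi^0_2$ statement "arbitrarily long prefixes of the histories $g_n$ satisfy $\varphi$".

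In this way, condition (2) for all rational $\varepsilon>0$ becomes $\Pi^0_2$, and so does $\rho\in\mathsf{MeanSup}$. The condition $\rho\in\mathsf{MeanInf}$ says that for each $\varepsilon>0$ only finitely many prefixes have average below $-\varepsilon$, which becomes $\Pi^0_3$. A parity condition becomes a Boolean combination of $\Pi^0_2$ conditions. Both claims follow, because the winning set is
$$\text{valid}\ \wedge\ \Big(\text{settles}\Rightarrow\bigwedge_i\big(\rho\in\Omega_i\ \vee\ \text{(2) holds for all }\varepsilon\big)\Big).\qquad∎$$

*Significance of Theorem 1.* The game $\Gamma$ is Borel, hence determined. So either Max can achieve the thresholds in $\mathcal G$, or Min has a winning strategy in $\Gamma$. For the objectives in the theorem, this lowers the immediate $\Sigma^1_2$ bound to $\Delta^1_2$.

## 4 Simulation of Counter Games

A *counter game* $\mathcal M$ has finitely many locations and four counters $C_1,\dots,C_4$. On input $x$ the counters start at $(x,0,0,0)$. Each location carries one of the following instructions:

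- an increment or a decrement, the latter never applied to a zero counter;
- a branching between two locations, decided by a zero test, by Max, by Min, or by a fair coin;
- *accept*, which ends the run.

Let $W$ be a Borel set of infinite sequences of locations. Max *wins $(\mathcal M,W)$ almost surely* if he has a randomized strategy under which, against every strategy of Min, the run accepts or lies in $W$ with probability $1$. We construct a finite stochastic game $\mathcal G_{\mathcal M}$ that expresses this by thresholds.

*Key ideas.* The objectives are disjoint and the thresholds sum to $1$, so Max must produce an exact distribution. The part of that distribution which he still owes encodes the counters. He updates it by ending the play with small probabilities, and these are summable. Min can at any instruction test that the encoding is intact.

### 4.1 Budgets and gadgets

*Objectives and thresholds.* The game has 21 sinks: a sink $\star$, and sinks $u_j,u_j',v_j,v_j'$ for $0\le j\le4$. Each location has an *entry state*. A play *follows* an infinite sequence of locations if it visits their entry states in that order.

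For a sink $o\ne\star$, the objective $\Omega_o$ is to reach $o$. The objective $\Omega_\star$ is to reach $\star$ or to follow a sequence in $W$. The *class* of a play is the sink it reaches, or $\star$ if it reaches none.

Vectors in this section are indexed by the sinks. We write $\mathbf 1_o$ for a unit vector and $\|m\|$ for the sum of the coordinates of $m$. For exponents $e=(e_0,\dots,e_4)$, define $V(e)$ by
$$V(e)_\star=1,\qquad V(e)_{u_j}=V(e)_{u'_j}=2^{-e_j},\qquad V(e)_{v_j}=V(e)_{v'_j}=4^{-e_j}.$$
The exponents represent the counter values $C_j=e_j-e_0$. On input $x$, the threshold vector $p=p(x)$ is $V(2,2+x,2,2,2)$ divided by its sum.

*Budgets.* All transitions from states of Min will be deterministic. Random branchings are states of Max with a single action. Given $\sigma$, let $r(h)$ be the probability of $h$ when Min moves along $h$. A *budget* for $\sigma$ assigns to each history a vector $m(h)\ge0$ with $\|m(h)\|=r(h)$, such that:

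- $m(s_0)=p$;
- $m(ht)=m(h)$ for all $t$, if $h$ ends in a state of Min;
- $m(h)=\sum_tm(ht)$, if $h$ ends in a state of Max;
- $m(h)=r(h)\mathbf 1_o$, if $h$ ends in the sink $o$.

**Lemma 4.** *If $\sigma$ achieves $p$, then $\sigma$ has a budget. Moreover, for every $\pi$, almost every play of class $\star$ lies in $\Omega_\star$.*

*Proof.* Each $\Omega_o$ is contained in class $o$, and the thresholds sum to $1$. So for every $\pi$ the distribution of the class is exactly $p$, and the second claim follows.

Let $r(h)>0$. Take two strategies of Min that move along $h$ and differ only from $h$ on. They give the same overall distribution, so they give the same conditional distribution of the class after $h$. Let $m(h)$ be $r(h)$ times this distribution, and let $m(h)=0$ if $r(h)=0$. The equation at states of Min holds because the distribution does not depend on the next move. The other conditions are immediate. ∎

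*Gadgets.* Each gadget has a forced effect on every budget. Conversely, Max can realize that effect whenever the stated conditions hold and the resulting vectors are nonnegative.

- $\mathsf{pay}(d)$, for a nonzero rational vector $d\ge0$. Max either continues or moves to the sinks with distribution $d/\|d\|$. The budget changes from $m$ to $m-\theta d$ for some $\theta\ge0$. Max realizes a given $\theta$ by stopping with probability $\theta\|d\|/\|m\|$.
- $\mathsf{check}(\varphi)$, for a homogeneous rational linear equation or weak inequality $\varphi$ not involving $m_\star$. Min either continues or moves to an *audit* state of Max. The actions there lead to the sinks. Their distributions are the vertices of the polytope of distributions satisfying $\varphi$. The budget is unchanged and must satisfy $\varphi$. If it does, Max can meet an audit by mixing these actions.
- $\mathsf{scale}(o,\lambda,\kappa)$, for $o\in\{u_j,v_j\}$, $0<\lambda<1$ and $\kappa\ge0$. This is the sequence
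$$\mathsf{pay}(\mathbf 1_o+\kappa\mathbf 1_\star);\quad\mathsf{check}(m_o=\lambda m_{o'});\quad\mathsf{pay}(\mathbf 1_{o'});\quad\mathsf{check}(m_{o'}=m_o).$$
If $m_o=m_{o'}=b$ on entry, then both coordinates become $\lambda b$, and $m_\star$ decreases by $\kappa(1-\lambda)b$.
- $\mathsf{raise}_j$ is $\mathsf{scale}(u_j,\frac12,0)$ followed by $\mathsf{scale}(v_j,\frac14,0)$. On a multiple of $V(e)$, it adds $1$ to $e_j$.

*The moment test.* Fix $j$ and write $u,v$ for $u_j,v_j$. The gadget $\mathsf{test}_j$ never returns to the simulation. It proceeds as follows.

1. Check $m_u=m_{u'}$ and $m_v=m_{v'}$. For each sink $o\notin\{\star,u,u',v,v'\}$, perform $\mathsf{pay}(\mathbf 1_o)$ and $\mathsf{check}(m_o=0)$.
2. Perform $\mathsf{scale}(u,\frac12,6)$ and $\mathsf{scale}(v,\frac14,\frac23)$.
3. Let $d=14\cdot\mathbf 1_\star+8(\mathbf 1_u+\mathbf 1_{u'})+\mathbf 1_v+\mathbf 1_{v'}$. Repeat forever: perform $\mathsf{pay}(d)$; then move to $\star$ with probability $\frac34$; otherwise perform $\mathsf{scale}(u,\frac12,0)$.

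Let $Q=\{(x_0,x_1,x_2):x_0,x_2\ge0,\ x_1^2\le x_0x_2\}$. This is a closed convex cone.

**Lemma 5.**

1. *If a budget has value $m$ on entering $\mathsf{test}_j$, then $m_u=m_{u'}$, $m_v=m_{v'}$, and $(m_\star,m_u,m_v)\in Q$.*
2. *From a value $wV(e)$ with $w\ge0$ and $e_j\ge2$, Max can extend the budget through $\mathsf{test}_j$ so that a sink is reached within a number of steps depending only on $e_j$.*

*Proof.* The equalities are checked in step 1. Let $(x_0,x_1,x_2)$ be the value of $(m_\star,m_u,m_v)$ on entry, and define
$$\psi(m)=\big(\|m\|+4m_u,\ m_u,\ m_v\big).$$

*Effect of the steps.* After step 2 we have
$$m_\star=x_0-3x_1-\tfrac12x_2,\qquad m_u=m_{u'}=\tfrac12x_1,\qquad m_v=m_{v'}=\tfrac14x_2,$$
and all other coordinates vanish. So $\psi(m)=(x_0,\frac12x_1,\frac14x_2)$.

In the loop, $\mathsf{pay}(d)$ subtracts from $\psi$ a nonnegative multiple of $\psi(d)=(64,8,1)$. The next two operations change $\|m\|$ to $\frac14\|m\|-m_u$, halve $m_u$, and leave $m_v$ unchanged. They therefore multiply the coordinates of $\psi$ by $\frac14$, $\frac12$ and $1$, respectively.

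*First claim.* Let $\psi^n$ be the value of $\psi$ after $n$ iterations. There are $\theta_l\ge0$ with
$$\psi^0=\sum_{l<n}\theta_l\,(64\cdot4^l,\ 8\cdot2^l,\ 1)+(4^n\psi^n_0,\ 0,\ \psi^n_2)+(0,\ 2^n\psi^n_1,\ 0).$$
All terms but the last lie in $Q$. After $n$ iterations, $\psi_1^n\le\|m\|=r(h)\le4^{-n}$, so the last term tends to $0$. Hence $\psi^0\in Q$, which is equivalent to $(x_0,x_1,x_2)\in Q$.

*Second claim.* Put $z=2^{-e_j-1}$, so that $\psi^0=w(1,z,z^2)$. Max pays nothing at $\mathsf{pay}(d)$ for $e_j-2$ iterations. Then $\psi=wz^2(64,8,1)$, so $m=wz^2d$, and he pays all of it. Each operation subtracts a nonnegative vector, and $wz^2d\ge0$. So all intermediate vectors are nonnegative, and every operation can be realized. ∎

### 4.2 The simulation

The entry state of a location belongs to Min, who may start any $\mathsf{test}_j$ or continue. If Min continues, the game performs $\mathsf{raise}_j$ for all five $j$, which leaves the counters unchanged. It then carries out the instruction and moves to the entry state of the next location.

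- An increment of $C_j$ is $\mathsf{raise}_j$. A decrement of $C_j$ is $\mathsf{raise}_l$ for all $l\in\{0,\dots,4\}\setminus\{j\}$.
- A choice of Max, a choice of Min, or a coin is the same branching in $\mathcal G_{\mathcal M}$.
- For a zero test on $C_j$, Max chooses the branch. The zero branch performs $\mathsf{check}(m_{u_j}=m_{u_0})$. The other performs $\mathsf{check}(2m_{u_j}\le m_{u_0})$.
- At *accept*, Max moves to any sink he likes, so he can pay any budget.

The initial state is the entry state of the initial location. The game depends on neither $x$ nor $W$.

**Theorem 2.** *The thresholds $p(x)$ are achievable in $\mathcal G_{\mathcal M}$ if and only if Max wins $(\mathcal M,W)$ almost surely on input $x$.*

*Proof.* Each finite run $\tau$ of $\mathcal M$ corresponds to one history ending in an entry state, and it determines exponents $e(\tau)$. Say that $\sigma$ *implements* a strategy $\hat\sigma$ of Max in $\mathcal M$ if it has a budget with the following two properties.

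- At the history of $\tau$ the budget is $p_\star w(\tau)V(e(\tau))$. Here $w(\tau)$ is the product of the probabilities of the coins and of the choices of $\hat\sigma$ along $\tau$.
- The budget is $0$ after a wrong branch of a zero test.

*Comparison of measures.* Suppose that $\sigma$ implements $\hat\sigma$. Let $\pi$ and $\hat\pi$ be strategies of Min in the two games that make the same choices at the locations of Min. The history of $\tau$ has probability at most
$$p_\star\,\|V(e(\tau))\|\ \mathbb P^{\hat\sigma,\hat\pi}(\tau),$$
with equality if $\pi$ never audits or tests.

After $n$ instructions every exponent is at least $n$, so $\|V(e(\tau))\|\to1$ uniformly. Sum over the extensions of length $n$ of a fixed run, and let $n\to\infty$. This gives
$$\mathbb P^{\sigma,\pi}(\text{the play follows a sequence in }B)\le p_\star\,\mathbb P^{\hat\sigma,\hat\pi}(B)\tag{5}$$
for every cylinder $B$ of infinite sequences, and hence for every Borel set $B$ of infinite sequences. Again equality holds if $\pi$ never audits or tests.

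*From thresholds to the counter game.* Let $\sigma$ achieve $p$, and take the budget of Lemma 4. We show by induction that its value at entry states is a multiple of $V(e)$, for the current exponents $e$. This is clear for the gadgets $\mathsf{raise}_j$ and for choices of Min.

At any other branching, the value splits as $wV(e)=m'+m''$, and both parts arrive unchanged at entry states. So Lemma 5 applies to both parts, for every $j$. Put $z=2^{-e_j}$. On $Q$ we have
$$z^2x_0-2zx_1+x_2\ge\big(z\sqrt{x_0}-\sqrt{x_2}\big)^2\ge0,$$
and the left side vanishes only on multiples of $(1,z,z^2)$. It vanishes on the coordinates $(\star,u_j,v_j)$ of $m'+m''$, so it vanishes on those of each part. Hence $m'=m'_\star V(e)$ and $m''=m''_\star V(e)$.

At a coin the two parts have equal sums, so they are equal. At a zero test, the check forces the part on the wrong branch to be $0$. At a choice of Max, the two proportions define $\hat\sigma$, arbitrarily if $w=0$. Thus $\sigma$ implements $\hat\sigma$.

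By Lemma 4, the plays that follow a sequence outside $W$ form a null set. The equality case of (5) shows that $\hat\sigma$ wins almost surely.

*From the counter game to thresholds.* Let $\hat\sigma$ win almost surely. The gadgets and Lemma 5 give a strategy $\sigma$ that implements it. For every $\pi$, the vector $m(\rho_n)/\|m(\rho_n)\|$ is a bounded martingale with initial value $p$.

Almost surely this martingale converges to the unit vector of the class of the play. This is immediate for plays that reach a sink. Almost every other play follows an infinite run, and then $V(e)\to\mathbf 1_\star$. So the class has distribution $p$. By (5), almost every play of class $\star$ lies in $\Omega_\star$. Hence $\sigma$ achieves $p$. ∎

Below we describe counter games as programs. Four counters suffice to evaluate any computable function of a coded value while retaining that value [16].

## 5 Multiple Thresholds under Finite-Memory Strategies

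**Theorem 3.** *Under finite-memory strategies for Max, the multi-threshold problem is $\Sigma^0_1$-complete for reachability, parity, $\mathsf{MeanSup}$ and $\mathsf{MeanInf}$ objectives. Hardness holds for a fixed game with 21 objectives.*

*Proof. Upper bound.* Enumerate the memory automata together with the supports of the distributions over actions. For each choice, the probabilities are finitely many real unknowns. The strategy leaves a finite MDP for Min whose graph does not depend on them.

In this MDP the probability of each single objective is minimized by a pure memoryless strategy. This is classical for reachability and parity. For $\mathsf{MeanInf}$ it follows from [12], since the complement is prefix-independent and submixing. The same strategy works for $\mathsf{MeanSup}\supseteq\mathsf{MeanInf}$, because the two objectives agree almost surely in finite Markov chains.

So it suffices to check finitely many Markov chains. In each of them, the probability of an objective is first-order definable from the unknowns, using hitting probabilities and stationary distributions. The existence of suitable values is therefore decidable in the theory of the reals.

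*Lower bound.* Let $\mathcal M$ be a deterministic program that accepts exactly the members of the halting set, and let $W=\emptyset$. All 21 objectives then ask to reach a sink. If $x$ is not accepted, no strategy achieves $p(x)$, by Theorem 2. If $x$ is accepted, the strategy constructed there reaches a sink within a bounded number of steps, so finite memory suffices. ∎

## 6 Multiple Thresholds under Infinite-Memory Strategies

### 6.1 $\mathsf{MeanInf}$ objectives

**Theorem 4.** *The multi-threshold problem for $\mathsf{MeanInf}$ objectives is $\Game\Pi^0_3$-complete. Hardness holds for a fixed game with 21 one-dimensional objectives, of which 20 ask to reach a sink. Membership holds even if each objective is a conjunction of $\mathsf{MeanInf}$ and $\mathsf{MeanSup}$ objectives.*

*Proof.* Membership follows from Theorem 1. For hardness, take a complete set $X\in\Game\Pi^0_3$, obtained from a universal $\Pi^0_3$ set. By Remark 1, $x\in X$ exactly when Max wins a game on bits with a condition of the form "for every $j$, only finitely many prefixes lie in $B_{x,j}$".

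For a prefix of length $n$, let $i_n=j+1$, where $j\le n$ is least such that the prefix lies in $B_{x,j}$. Let $i_n=n+1$ if there is no such $j$. The winning condition says that $i_n\to\infty$.

*The counter game.* The counter $C_1$ stores a code for $x$ and the bits played so far. Locations have reward $0$ unless stated otherwise. Stage $n$ runs as follows.

1. The player whose turn it is chooses a bit. The program updates $C_1$ and puts $i_n$ in $C_2$.
2. Min increments $C_3$ from $0$ to a value $L$ of his choice.
3. The program moves the content of $C_3$ to $C_4$ and back, $i_n$ times, emptying $C_2$.
4. It moves $C_3$ to $C_4$ with reward $-1$ per unit, and then empties $C_4$ with reward $+1$ per unit.

Let $W$ be the $\mathsf{MeanInf}$ condition on sequences of locations.

*Correctness.* The total reward is $0$ outside step 4. In step 4 it is at least $-L$, and at least $i_nL$ steps have passed. So the average is at least $-1/i_n$ throughout stage $n$. A run in which Min stays in step 2 forever also lies in $W$. Hence, if $x\in X$, Max ensures $W$ by using his winning strategy on bits.

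If $x\notin X$, then Min has a winning strategy on bits, by determinacy. He uses it, and chooses $L$ larger than the time elapsed before step 2. The total reward then reaches $-L$ by time $Ki_nL$, where the constant $K$ depends only on the program. Since $i_n\not\to\infty$, every resulting run has negative $\liminf$ average. So Max wins $(\mathcal M,W)$ almost surely exactly when $x\in X$.

*Rewards in $\mathcal G_{\mathcal M}$.* Give each entry state the reward of its location. Give the sinks other than $\star$ reward $-1$, and all other states reward $0$. Consecutive entry states are a bounded number of steps apart, and inserting boundedly many zeros after each reward does not affect whether the $\liminf$ average is nonnegative.

Thus $\Omega_\star$ coincides with $\mathsf{MeanInf}$ for these rewards, except on plays that loop forever in a test. Those plays have probability $0$ under all strategies. Theorem 2 completes the reduction. ∎

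### 6.2 $\mathsf{MeanSup}$ and reachability objectives

**Theorem 5.** *The multi-threshold problem is $\Sigma^1_1$-complete for $\mathsf{MeanSup}$ objectives and for reachability objectives. Hardness holds for a fixed game with 21 objectives.*

*Proof. Upper bound.* Each objective is the intersection of a decreasing sequence of effectively open sets $U_l$. For $\mathsf{MeanSup}$, let $U_l$ say that the average exceeds $-1/l$ at some time after $l$. Let $U_{l,N}$ be the event that $U_l$ is witnessed within $N$ steps.

For fixed $\sigma$, the probability of $U_{l,N}$ is continuous in $\pi$, and the strategies of Min form a compact space. So $\sigma$ meets a threshold $q$ against all $\pi$ exactly when
$$\forall l\ \ \forall\varepsilon\in\mathbb Q_{>0}\ \ \exists N:\quad\min_\pi\mathbb P^{\sigma,\pi}(U_{l,N})>q-\varepsilon .$$
The minimum is computable from $\sigma$ by backward induction. The condition is thus arithmetical in $\sigma$, and the problem is in $\Sigma^1_1$.

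*Lower bound.* It is $\Sigma^1_1$-complete to decide whether the primitive recursive tree on $\mathbb N$ with index $x$ has an infinite branch [17]. The counter game stores a node, initially the root. In each round Max names a child in unary. If the child is not in the tree, the program loops forever. Otherwise a coin decides between accepting and starting a new round at the child. Let $W=\emptyset$.

By following an infinite branch, Max accepts almost surely. Suppose instead that the tree is well-founded, and fix a strategy. Some node starts a round with positive probability while none of its children does. From that node the run almost surely fails to accept. So Max wins almost surely exactly when there is an infinite branch, and Theorem 2 applies. ∎

### 6.3 Parity objectives

**Theorem 6.** *The multi-threshold problem for parity objectives is many-one equivalent to $\mathsf{Par}$. The reduction from $\mathsf{Par}$ uses 21 objectives.*

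*Proof.* One reduction is given by Theorem 1. Conversely, by Remark 1, an instance of $\mathsf{Par}$ is a game on bits whose winner depends on which of finitely many decidable sets contain infinitely many prefixes. The latest appearance record [19] turns this into a parity condition, with bounded positive priorities that are computable from the prefix.

After each bit, the counter game computes this priority and visits a location carrying it. All other locations have priority $0$. In $\mathcal G_{\mathcal M}$, entry states inherit these priorities, the sinks other than $\star$ get priority $1$, and all other states get priority $0$. This parity objective equals $\Omega_\star$ outside the null set of plays that loop forever in a test. Determinacy of the game on bits and Theorem 2 give the result. ∎

### 6.4 Complexity of strategies

We identify a strategy $\sigma$ with the set of triples $(h,a,q)$ such that $q$ is rational and $\sigma(h)(a)>q$.

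**Theorem 7.**

1. *In the fixed game of Theorem 5, some rational thresholds are achievable, but not by any hyperarithmetical strategy.*
2. *In the fixed game of Theorem 4, some rational thresholds are achievable, but not by any strategy hyperarithmetical in $\mathsf{Par}$. Moreover, the multi-threshold problem for $\mathsf{MeanInf}$ is not $\Pi^1_1$ relative to $\mathsf{Par}$.*

*Proof.* For our objectives, $\mathbb P^{\sigma,\pi}(\Omega_i)\ge p_i$ is arithmetical in $\sigma$ and $\pi$. So "$\sigma$ achieves $p$" is $\Pi^1_1$. By Kleene's theorem on restricted quantification [17], $\Pi^1_1(Z)$ is closed under existential quantification over sets hyperarithmetical in $Z$. Hence, if such strategies always sufficed in a game, its set of achievable rational thresholds would be $\Pi^1_1(Z)$. This is impossible when that set is hard for $\Sigma^1_1(Z)$. Taking $Z=\emptyset$ proves the first claim.

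For the second claim, it suffices to show that $\Sigma^1_1(\mathsf{Par})\subseteq\Game\Pi^0_3$. Both $\mathsf{Par}$ and its complement lie in $\Game\Pi^0_3$, the latter by determinacy. A $\Sigma^1_1(\mathsf{Par})$ statement has the form $\exists f\,R(f,\mathsf{Par})$ with $R$ in $\Pi^0_1$.

Let Max spell out $f$ and the characteristic function of a set $Z$. After each bit of $Z$, Min may challenge it. The players then play the game which Max wins exactly when that bit agrees with $\mathsf{Par}$. If there is no challenge, Max wins when $R(f,Z)$ holds. This winning set is $\Pi^0_3$.

If the statement is true, Max wins by playing a witness $f$ and $Z=\mathsf{Par}$. Conversely, a winning strategy must produce $Z=\mathsf{Par}$ on the unchallenged play, so it produces a witness. ∎

## 7 Conclusion

We have classified the multi-threshold problem for finite perfect-information stochastic games with reachability, parity and mean-payoff objectives. Under arbitrary strategies, the mean-payoff-inf version is $\Game\Pi^0_3$-complete, while the single-threshold version is coNP-complete [6]. The distinctions drawn in [6], between finite and infinite memory and between $\limsup$ and $\liminf$, here separate degrees of unsolvability. At the same time, Theorem 1 shows that every such problem is equivalent to one determined game.

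Our lower bounds use thresholds that must be met exactly, so they do not limit approximation. We have not tried to minimize the number of objectives.
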